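\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[boxed]{algorithm2e}

\begin{document}

\title{Clustering heavily perturbed preference tournaments - a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Clustering preference tournaments - a short proof and a correction}
\institute{}
\maketitle

\begin{abstract}
In the directed planted partition model, a tournament consists of several nearly transitive domains joined by random edges. Choromanski's clustering theorem says that his algorithm \textit{DagClustering} recovers these domains up to a prescribed error. We give a short proof of this guarantee for the whole stated range of parameters and for every gadget, using only Hoeffding's inequality. The proof needs two adjustments to the algorithm: a vertex is sought by a single random draw, and repeated \textit{QuickSort} runs are compared by the quantity that the algorithm tests. Some adjustment is unavoidable, since we show that the theorem is false if the choices left open by the original pseudocode are made arbitrarily.
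\end{abstract}

\section{Introduction}

\subsection{Background}

Pairwise preferences among $n$ objects can be recorded in a tournament. When the tournament is nearly transitive, \textit{QuickSort} with random pivots finds a good ranking \cite{acn,am}. When the objects fall into unknown categories, and only comparisons within a category are reliable, the categories have to be found first.

Choromanski \cite{chor} modelled this situation by a planted partition and proposed the algorithm \textit{DagClustering}. It repeatedly tries to embed a fixed tournament $H$, the \textit{gadget}, into the input. After a successful attempt it deletes the edges of the copy. A failed attempt exposes two sets with few edges between them in one direction. These should come mostly from one category, and \textit{QuickSort} decides which cluster they join. The main theorem of \cite{chor} (Theorem~1 there) states that the resulting clusters are almost pure and do not outnumber the categories.

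\subsection{Our contribution - a proof with boundedly many deletions}

The analysis in \cite{chor} allows quadratically many edges to be deleted, and so must show that these deletions create no false sparse pairs. We remove the need for this step. If the embedding uses random vertices, then with probability bounded away from zero it starts with one vertex near the bottom of each large category. Such vertices have so few common outneighbors that the attempt fails. The algorithm therefore stops after a number of attempts that is bounded in probability, and the deletions are negligible.

The proof consists of one concentration estimate and three short lemmas. It does not use the approximation guarantee for \textit{QuickSort} or the Erd\H{o}s--Hajnal lemma, and it does not charge copies of $H$ to erroneous comparisons. The only thing it needs from the gadget is a lower bound on its order.

We keep the parameter range and the conclusion of the theorem, but we do not prove it for the pseudocode of \cite{chor} verbatim. That pseudocode may take any admissible vertex at each step, and in this generality the theorem is false (Theorem~\ref{thm:false}). The relevant gap is in the proof of Lemma~5 of \cite{chor}. In the notation of Section~3, the term accounting for deleted edges is divided there by $\lfloor \epsilon n/h\rfloor\lfloor \epsilon n/h^2\rfloor$. However, the product of the sizes of the two sets concerned may be smaller than this by a factor $\epsilon^2c^{2h-2}$. Section~3 states our two adjustments precisely.

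\subsection{Related work - planted rankings and noisy sorting}

The closest work is \cite{chor}, and we know of no other proof of its theorem. The model, the algorithm, and the plan of showing that sparse pairs are pure and are merged correctly all come from that paper. Its embedding procedure follows an argument of Erd\H{o}s and Hajnal \cite{eh}. Kunisky, Spielman, Wein and Yu \cite{kswy} study thresholds for a different model, with a single planted ranked community. Alonso et al.\ \cite{alonso} analyze the total number of inversions that \textit{QuickSort} leaves under noisy comparisons. We need a much cruder estimate, but between two sets of possibly very different sizes.

The union bound over all orderings of a random tournament goes back to Erd\H{o}s and Moon \cite{em} and also appears in \cite{chor}. Passing to the common neighborhood of a few random vertices is familiar from dependent random choice \cite{fs}.

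The remaining sections are arranged in this way:
\begin{itemize}
\item Section 2 defines the model.
\item Section 3 describes the algorithm and the adjustments.
\item Section 4 states the results.
\item Section 5 lists what remains open.
\item The Appendix contains the proofs.
\end{itemize}

\section{The model}

A set $V$ of $n$ vertices is partitioned into $k\le k_u$ \textit{domains} $\mathcal G_1,\dots,\mathcal G_k$, each with a \textit{canonical ordering}. An edge is \textit{backward} under an ordering if it points from the later vertex to the earlier one. An edge inside a domain is \textit{bad} if it is backward under the canonical ordering. The \textit{preference tournament} $T$ on $V$ has independent edges:
\begin{itemize}
\item an edge inside $\mathcal G_a$ is bad with probability $p_a\le p_u$;
\item an edge between $\mathcal G_a$ and $\mathcal G_b$ points towards $\mathcal G_b$ with probability $p_{a,b}=1-p_{b,a}\ge p_m$.
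\end{itemize}
Here $0<p_m\le1$, and necessarily $p_m\le\frac12$ if $k\ge2$. We write $het(T)=p_m/p_u$. A set is \textit{$(1-\epsilon)$-pure} if one domain contains at least a $1-\epsilon$ fraction of it.

A \textit{gadget} is a tournament $H$ on vertices $v_1,\dots,v_h$ that has no transitive subtournament with $h/k_u$ or more vertices.

Throughout, $\epsilon,p_m,k_u$ and $H$ are fixed and $n\to\infty$. Everything else may vary with $n$, and implied constants depend only on the fixed data.

\section{The Algorithm}

The algorithm maintains a digraph $T_1$, obtained from $T$ by deleting edges and vertices, and a list $\mathcal P$ of clusters.

\medskip
\begin{algorithm}[H]
\textbf{Algorithm 1 - DagClustering}\\
$T_1\leftarrow T$, $\mathcal P\leftarrow\emptyset$\;
\While{$|T_1|\ge\epsilon n$}{
 call \textit{Find}\;
 \eIf{it returns a copy of $H$}{remove the edges of the copy from $T_1$\;}{
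  $Z\leftarrow X\cup Y$, where $(X,Y)$ is the returned pair\;
  add $Z$ to the first $P\in\mathcal P$ such that $(Z,P)$ passes the merge test, or make $Z$ a new cluster if there is none\;
  remove the vertices of $Z$ from $T_1$\;}
}
return $\mathcal P$\;
\end{algorithm}
\medskip

A run of \textit{QuickSort} picks a uniformly random pivot, puts its inneighbors to its left and its outneighbors to its right, and recurses on both sides. The \textit{merge test} takes the best of $\lceil\log n\rceil$ independent runs on the subtournament of $T$ induced by $Z\cup P$. The pair passes if the number of backward edges between $Z$ and $P$ in that ordering is at most
\[
back=\Bigl(\frac{het(T)}6+2\epsilon\Bigr)p_u|Z||P|=\Bigl(\frac{p_m}6+2\epsilon p_u\Bigr)|Z||P|.
\]

The procedure \textit{Find}, into which we fold the subroutine \textit{Searcher} of \cite{chor}, keeps a set $W_i$ of candidates for each $v_i$. Put $c=\epsilon p_m/4$. For $w\in W_j$ and $i>j$, let $N_i(w)$ be the set of outneighbors of $w$ in $W_i$ if $v_j\to v_i$, and the set of its inneighbors in $W_i$ otherwise. Neighbors are taken in $T_1$. We say that $w$ \textit{fails at $i$} if $|N_i(w)|<c|W_i|$, and that $w$ is \textit{admissible} if it fails at no $i>j$.

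\medskip
\begin{algorithm}[H]
\textbf{Algorithm 2 - Find}\\
choose uniformly random disjoint $W_1,\dots,W_h\subseteq V(T_1)$ of size $\lfloor |T_1|/h\rfloor$\;
\For{$j=1,\dots,h$}{
 search $W_j$ for an admissible vertex $w_j$\;
 \eIf{the search succeeds}{$W_i\leftarrow N_i(w_j)$ for all $i>j$\;}{return $(X,Y)$, where $Y=W_i$ for some $i>j$ and $X\subseteq W_j$ consists of vertices that fail at $i$\;}
}
return the copy $w_1,\dots,w_h$ of $H$\;
\end{algorithm}
\medskip

In \cite{chor} the search is \textit{exhaustive}. It may take any admissible vertex and gives up only if there is none. It then obtains a set $X$ with $|X|\ge|W_j|/(h-j+1)$ by the pigeonhole principle. Our adjustments are the following.
\begin{enumerate}
\item We use the \textit{one-draw} search. It draws $w_j$ uniformly from $W_j$ and succeeds if $w_j$ is admissible. Otherwise it takes an index $i$ at which $w_j$ fails and lets $X$ consist of all vertices of $W_j$ that fail at $i$, however few they are. For this search we number $H$ so that $v_1,\dots,v_{k_u}$ are inneighbors of $v_h$. Every gadget can be so numbered (Section~\ref{sec:gadget}).
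\item In the merge test, the \textit{best} run is the one with the fewest backward edges between $Z$ and $P$. Section~6.8 of \cite{chor} prescribes the same repetitions, but compares them by their number of backward edges without this restriction.
\end{enumerate}

\section{Main theoretical results}

The first result is the clustering theorem of \cite{chor} for the adjusted algorithm.

\begin{theorem}\label{thm:main}
Let $T$ be a preference tournament with $k$ domains, let $H$ be any gadget, and suppose that
\begin{equation}\label{eq:hyp}
2h\sqrt{\frac{3k_uh}{het(T)}}\le\epsilon\le\min\Bigl(\frac1{k_u},\frac{p_m}4\Bigr).
\end{equation}
With probability $1-o(1)$, DagClustering with the one-draw search returns $k'$ disjoint $(1-\epsilon)$-pure clusters, where $0<k'\le k$, that together miss at most $\epsilon n$ vertices.
\end{theorem}

The statement in \cite{chor} also assumes that $het(T)\ge12$, and that every domain has at least two vertices and at least $\log n$ bad edges in expectation. We do not need these assumptions.

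The same lemmas cover the exhaustive search when the noise is much smaller. The merge test is still read as in our second adjustment.

\begin{theorem}\label{thm:small}
There is $p_0=p_0(\epsilon,p_m,h)>0$ such that, if \eqref{eq:hyp} holds and $p_u\le p_0$, the conclusion of Theorem~\ref{thm:main} holds for the exhaustive search, however its choices are made.
\end{theorem}

The additional bound on $p_u$ cannot be dropped.

\begin{theorem}\label{thm:false}
There are a gadget and a sequence of models that satisfy \eqref{eq:hyp} and the further assumptions of \cite{chor}, together with a rule for the choices of the exhaustive search, for which DagClustering returns a cluster that is not $(1-\epsilon)$-pure with probability bounded away from zero. This holds whichever orderings the merge test uses.
\end{theorem}

\section{Conclusions and future work}

With the one-draw search, a few random vertices expose a piece of a domain, and a few random pivots identify the cluster to which it belongs. This gives the clustering guarantee on the whole range \eqref{eq:hyp}.

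The rule in Theorem~\ref{thm:false} is adversarial. We do not know whether the exhaustive search works on the whole range when it picks a uniformly random admissible vertex, or whether the second adjustment is necessary. We have not treated the ranking guarantee for majority voting (Theorem~2 of \cite{chor}).

\section{Appendix}

\subsection{Introduction}

Sections~\ref{sec:tools}--\ref{sec:main} contain the complete proof of Theorem~\ref{thm:main}. Sections~\ref{sec:small} and~\ref{sec:false} concern the exhaustive search and are not needed for it. We always assume \eqref{eq:hyp} and that $n$ is large.

\subsection{Tools}\label{sec:tools}

We use Hoeffding's inequality \cite{hoeff} in the following form. Let $S$ be a sum of $m$ independent $\{0,1\}$-valued variables, or the number of marked elements in a uniformly random $m$-subset of a finite set. Then $\mathbb P(|S-\mathbb ES|>t)\le2e^{-2t^2/m}$.

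The \textit{mean} of an edge count in $T$ will be its expectation with the vertices, sets and ordering involved regarded as fixed.

\begin{lemma}\label{lem:conc}
With probability $1-o(1)$, for all $A,B\subseteq V$ and every ordering of $V$, the number of backward edges from $A$ to $B$ is within $n^{5/3}$ of its mean.
\end{lemma}

\begin{proof}
There are $4^nn!=e^{O(n\log n)}$ counts. Each is a sum of at most $n^2/2$ independent indicators, so it violates the bound with probability at most $2e^{-4n^{4/3}}$. \qed
\end{proof}

Until Section~\ref{sec:false} we fix a tournament $T$ with this property. Probabilities then refer only to the algorithm, and the sets considered may depend on $T$.

Fix an ordering $\theta$ of $V$ that extends the canonical orderings. Call a vertex $w$ \textit{typical for} a set $U$ if three counts in $T$ are within $n^{5/6}$ of their means: the outneighbors of $w$ in $U$, its inneighbors in $U$, and the $\theta$-backward edges between $w$ and $U$. Lemma~\ref{lem:conc} has these consequences.
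\begin{itemize}
\item[(a)] For every $U$, all but $12n^{5/6}$ vertices are typical for $U$. Indeed, let $A$ be the set of vertices for which a given count errs in a given direction. Summing that count over $A$ gives $|A|n^{5/6}\le2n^{5/3}$.
\item[(b)] If $A,B$ are disjoint and $s$ pairs of $A\times B$ have their ends in different domains, then every ordering has at least $p_ms-o(n^2)$ backward edges between $A$ and $B$.
\item[(c)] If $A,B$ lie in one domain, then at most $p_u|A||B|+o(n^2)$ bad edges join them.
\end{itemize}

\subsection{Gadget tournament $H$}\label{sec:gadget}

A gadget is not transitive, so $h\ge3$. Any two of its vertices span a transitive subtournament, so $h>2k_u$. Hence some vertex has at least $(h-1)/2\ge k_u$ inneighbors, which gives the numbering required in Section~3. From \eqref{eq:hyp} and $h\ge3$ we get $p_u\le\epsilon^2p_m/(324k_u)$. As $\epsilon\le p_m/4$, it follows that
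\begin{equation}\label{eq:par}
p_u\le\frac{c}{4k_u},\qquad p_u\le\frac{p_m^3}{5184\,k_u},\qquad back\le\frac{p_m}5|Z||P|.
\end{equation}
Each update in \textit{Find} keeps at least a fraction $c$ of $W_i$. So every $W_i$, and in particular every returned $Y$, has at least $\gamma n$ vertices, where $\gamma=c^h\epsilon/(2h)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We show in turn that pairs are returned often, that they are pure, and that they are merged correctly.

\begin{lemma}\label{lem:pair}
There is a constant $\pi>0$ such that, if $|T_1|\ge\epsilon n$ and at most $\sqrt n$ edges have been deleted, Find with the one-draw search returns a pair with probability at least $\pi$.
\end{lemma}

\begin{proof}
Let $D_a=\mathcal G_a\cap V(T_1)$ and $\delta=c/(4k_u)$, so that $p_u\le\delta$. Call $D_a$ \textit{large} if $|D_a|\ge\delta p_m^k\epsilon n/k$, and \textit{small} otherwise. Renumber the domains so that the large sets are $D_1,\dots,D_\ell$ and
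\[
\mu_b=\frac{|D_b|}h\prod_{a\le\ell,\ a\ne b}p_{a,b}\qquad(b\le\ell)
\]
is greatest for $b=\ell$. Some $D_b$ has at least $\epsilon n/k$ vertices, so $\mu_\ell\ge p_m^k\epsilon n/(kh)$. Thus every small $D_b$ satisfies $|D_b|/h\le\delta\mu_\ell$.

For $a\le\ell$ let $K_a$ consist of the last $\lfloor\delta|D_a|\rfloor$ vertices of $D_a$. Call the sets $K_a$, the sets $D_a\setminus K_a$ and the small sets $D_b$ \textit{cells}. By Hoeffding's inequality, with probability $1-o(1)$ each initial $W_i$ meets each cell $C$ in $|C|/h+o(n)$ vertices.

Now require, for $j=1,\dots,\ell$ or until a pair is returned, that $w_j$ lies in $K_j$ and is typical for the intersection of each current $W_i$ with each cell. The vertices $w_1,\dots,w_{j-1}$ lie outside $\mathcal G_j$, so at step $j$ we still have
\[
|W_j\cap K_j|\ge p_m^{j-1}|K_j|/h-o(n)=\Omega(n).
\]
By (a), the requirement is met with probability $\Omega(1)$.

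Suppose that it is met and that step $\ell$ is reached. Since $v_1,\dots,v_\ell$ all point to $v_h$, each $w_a$ restricts $W_h$ to its outneighbors. Up to $o(n)$ vertices, it keeps a fraction $p_{a,b}$ of what remains of each cell of $D_b$ for $b\ne a$. It keeps a fraction at most $p_u$ of what remains of $D_a\setminus K_a$, because these vertices precede it. So at the start of step $\ell$ we have $|W_h|\ge|W_h\cap D_\ell|=\mu_\ell+o(n)$, whereas
\[
|N_h(w_\ell)|\le\sum_{b\le\ell}(\delta+p_u)\mu_b+(k-\ell)\delta\mu_\ell+o(n)\le2k\delta\mu_\ell+o(n)\le\frac c2\mu_\ell+o(n).
\]
Hence $w_\ell$ fails at $h$, and a pair is returned. \qed
\end{proof}

Call a domain $\mathcal G$ the \textit{home} of a nonempty set $Z$ if $|Z\setminus\mathcal G|\le0.26\,\epsilon|Z|$. A set with a home is $(1-\epsilon)$-pure, and a disjoint union of sets with the same home has that home.

Put $\eta=\gamma\epsilon p_m/(300h)$. Given a returned pair $(X,Y)$, call $x\in X$ \textit{sound} if it is typical for $Y$ and at most $\eta n$ of its edges have been deleted with copies of $H$.

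\begin{lemma}\label{lem:pure}
If $X$ contains a sound vertex and at most $\eta n$ vertices that are not sound, then $X\cup Y$ has a home.
\end{lemma}

\begin{proof}
Let $x$ be sound and let $\mathcal G$ be its domain. In one of the two directions, $T$ has at most $c|Y|+\eta n$ edges between $x$ and $Y$. The mean of this count is at least $p_m|Y\setminus\mathcal G|$. Hence
\[
|Y\setminus\mathcal G|\le\frac\epsilon4|Y|+\frac{2\eta n}{p_m}<\frac{|Y|}2.
\]
So $\mathcal G$ is the same for all sound $x$. At most $\epsilon|Y|/4+3\eta n/p_m\le0.26\,\epsilon|Y|$ vertices of $X\cup Y$ lie outside it. \qed
\end{proof}

\begin{lemma}\label{lem:merge}
Let $Z$ and $P$ be disjoint sets of at least $\gamma n$ vertices, each with a home. If the homes differ, $(Z,P)$ fails the merge test. If they agree, it passes with probability $1-o(1)$.
\end{lemma}

\begin{proof}
If the homes differ, at least half of the pairs of $Z\times P$ have their ends in different domains. By (b) and \eqref{eq:par}, no ordering passes.

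Suppose that both have home $\mathcal G$. As the test makes $\lceil\log n\rceil$ independent runs, it suffices to show that one run passes with probability $\Omega(1)$. Let $L=\lceil100/p_m\rceil$. By \eqref{eq:par},
\[
(2L+1)p_u\le203\,p_u/p_m\le0.04\,p_m^2/k_u.
\]
Cut $P\cap\mathcal G$, in canonical order, into intervals $I_1,\dots,I_L$ whose sizes differ by at most one. Let $u_1$ be the first pivot, and let $u_t$ be the pivot of the recursive call to the right of $u_{t-1}$. Require, for $t\le L$, that $u_t$ lies in $I_t$ and is typical for $Z\cap\mathcal G$ and for $I_1,\dots,I_L$. The call that picks $u_t$ contains every vertex of $I_t$ that has no bad edge to $u_1,\dots,u_{t-1}$. There are at least $(1-Lp_u)|I_t|-o(n)=\Omega(n)$ such vertices, so the requirement is met with probability $\Omega(1)$.

When it is met, $u_1,\dots,u_L$ are output in canonical order. They cut the canonical ordering of $\mathcal G$ into $L+1$ gaps, and every other vertex of $\mathcal G$ with no bad edge to them is output in its own gap. So a backward edge between $Z$ and $P$ is of one of the following kinds. We bound the number of each kind as a fraction of $|Z||P|$, up to $o(1)$.
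\begin{itemize}
\item An end lies outside $\mathcal G$: at most $0.52\,\epsilon\le0.13\,p_m$, and none if $k=1$.
\item An end is some $u_t$ or has a bad edge to some $u_t$: at most $2Lp_u$.
\item The ends lie in one gap: at most $2/L\le0.02\,p_m$, since a gap meets at most two of the intervals.
\item The edge itself is bad: at most $p_u$, by (c).
\end{itemize}
If $k\ge2$, then $p_m/k_u\le\frac14$ and the total is at most $0.16\,p_m$. If $k=1$, it is at most $0.06\,p_m$. Both are less than $p_m/6$, so the run passes. \qed
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
Fix an integer $N$ and follow the algorithm for at most $N$ calls of \textit{Find}. These delete at most $Nh^2$ edges. Each drawn vertex is uniform in a set of at least $\gamma n$ vertices, so by (a) it is typical for all current $W_i$ with probability $1-o(1)$. When a pair is returned, the last drawn vertex lies in $X$. By (a) and Lemma~\ref{lem:pure}, with probability $1-o(1)$ every set $Z$ produced has a home. By Lemma~\ref{lem:merge} and induction, with probability $1-o(1)$ each $Z$ joins the cluster with the same home if there is one, and otherwise starts a new cluster. The clusters then have distinct homes, so they are $(1-\epsilon)$-pure and there are at most $k$ of them.

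Each returned pair removes at least $\gamma n$ vertices. By Lemma~\ref{lem:pair}, the algorithm is still running after $N$ calls with probability at most $\mathbb P(\mathrm{Bin}(N,\pi)\le1/\gamma)$. When it stops, fewer than $\epsilon n$ vertices are unclustered, and in particular there is at least one cluster. The conclusion therefore fails with probability at most $\mathbb P(\mathrm{Bin}(N,\pi)\le1/\gamma)+o(1)$. Let $n\to\infty$ and then $N\to\infty$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}\label{sec:small}

Here we count deleted edges as in \cite{chor}.

\begin{proof}
Take $p_0=\eta^2/(4h^2)$. A copy of $H$ has at least $h/k_u$ vertices in one domain. They do not span a transitive tournament, so the copy contains a bad edge. By (c) there are at most $p_un^2+o(n^2)$ bad edges. Hence at most $\eta^2n^2/4$ edges are ever deleted, and at most $\eta n/2$ vertices lose more than $\eta n$ edges. By (a), every returned $X$ has at most $\eta n$ vertices that are not sound. Since $|X|\ge\gamma n/h>\eta n$, Lemma~\ref{lem:pure} gives every $Z$ a home. At most $1/\gamma$ pairs are returned, so Lemma~\ref{lem:merge} completes the proof as before. \qed
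\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}\label{sec:false}

We use copies of $H$ to erase the edges between two small impure sets, and then lead \textit{Find} into those sets.

\begin{proof}
\textit{The instance.} Let $k=k_u=5$ and $q=128$. Some tournament $Q$ on $q$ vertices has no transitive subtournament on $26$ vertices, since a uniformly random one has at most $q^{26}2^{-325}<1$ of them in expectation. Let $H$ consist of $m$ copies of $Q$, with all edges directed from earlier copies to later ones. Here $m$ is a sufficiently large constant and $h=mq$. A transitive subtournament of $H$ has at most $25m<h/5$ vertices, so $H$ is a gadget. Number it copy by copy, with $v_{h-1}\to v_h$.

Set $p_m=\frac14$, $\epsilon=\frac1{16}$ and $p_a=p_u=\epsilon^2p_m/(60h^3)$ for all $a$, so that $c=\frac1{256}$. Let $|\mathcal G_1|=\lfloor\sqrt n\rfloor$ and $|\mathcal G_2|=|\mathcal G_3|=\lfloor2^{-h}n\rfloor$, and split the remaining vertices evenly between $\mathcal G_4$ and $\mathcal G_5$. Let $p_{1,b}=\frac14$ for $b\ge2$, and $p_{a,b}=\frac12$ for distinct $a,b\ge2$. All the hypotheses hold.

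Cut each of $\mathcal G_2,\mathcal G_3$ into $h$ nearly equal consecutive intervals. Call these intervals, together with $\mathcal G_4$ and $\mathcal G_5$, \textit{cells}. Generate in advance the first $n^2$ random partitions of $V$ that \textit{Find} will use until it returns a pair. Consider the vertices of a cell whose edges to at most $h$ given vertices have given directions. With probability $1-o(1)$, every such set has its expected size up to $n^{2/3}$, and every part of each of these partitions holds a $1/h$ share of it up to $n^{2/3}$. This follows from Hoeffding's inequality and a union bound over polynomially many events. We use these estimates below without comment.

With probability $1-o(1)$, $\mathcal G_1$ contains a copy $t_1,\dots,t_{h-2}$ of the subtournament on $v_1,\dots,v_{h-2}$, because disjoint tuples are independent trials with constant success probability. Let $A$ consist of the other vertices of $V$ that are joined to this copy as $v_{h-1}$ is joined to $v_1,\dots,v_{h-2}$. Let $B$ consist of the vertices of $\mathcal G_4\cup\mathcal G_5$ that are joined to it as $v_h$ is. In both cases at least $h-q$ of the prescribed edges leave the copy. Hence $|A|,|B|\le\beta n$, where $\beta=2\cdot4^{q-h}$.

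\smallskip
\textit{Erasing edges.} Suppose that a call starts with an undeleted edge $x\to y$, where $x\in A\cap W_{h-1}$ and $y\in B\cap W_h$. We make it return a copy with $w_{h-1}=x$ and $w_h=y$. Take one of $\mathcal G_2,\mathcal G_3$ that does not contain $x$. For $j\le h-2$ choose $w_j$ in the current $W_j$ and in the $j$-th interval of that domain. We require that $w_j$ is joined to $x$ and $y$ by undeleted edges directed as in $H$, and that it has been chosen in this way fewer than $\beta n$ times before.

Such a vertex exists. There are at most $\beta^2n^2$ calls of this kind, so the last requirement excludes at most $h\beta n$ vertices. Every vertex lies in at most $3\beta n+1$ of the copies, so it loses at most $4h\beta n$ edges. Deletions therefore exclude at most $4h^2\beta n$ candidates. Fewer than $q$ of the edges between $w_j$ and $w_1,\dots,w_{j-1}$ have to be bad, so the number of candidates in $T$ is at least
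\[
\frac{2^{-h}n}{h^2}\cdot p_u^q(1-p_u)^h\cdot\frac1{16}-o(n).
\]
For large $m$ this exceeds $5h^2\beta n$, since $p_u$ is of order $h^{-3}$ and $\beta$ is of order $4^{-h}$.

The choices are also admissible. At step $j\le h-1$, each $W_i$ with $i>j$ has $2^{1-j}|\mathcal G_s|/h\pm5h^2\beta n$ vertices in $\mathcal G_s$ for $s=4,5$. The main term is at least $1.9\cdot2^{-h}n/h$, and $W_i$ has at most $2.1\cdot2^{-h}n/h$ other vertices. So each of $\mathcal G_4,\mathcal G_5$ holds at least a quarter of $W_i$. The vertex $w_j$ lies outside one of these two domains and keeps at least a fifth of that domain's share. Thus $|N_i(w_j)|\ge|W_i|/20>c|W_i|$. At step $h$ there is no condition to check.

\smallskip
\textit{The impure pair.} Within $\beta^2n^2+1$ calls we reach the first call with no such edge $x\to y$. Whether a given call is this one depends only on $T$, the earlier calls, and the positions of the vertices of $A\cup B$ in its partition. Given these data, every part has at least $n/(2h)$ unfilled places. So with probability at least $(2h)^{-h}-o(1)$, all the estimates above hold and this call has $t_j\in W_j$ for every $j\le h-2$.

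In that case choose $w_j=t_j$ for $j\le h-2$. No edge at $t_j$ has been deleted. Up to $o(n)$ vertices, $t_j$ keeps the same fraction, $\frac14$ or $\frac34$, of every domain's share of $W_i$. Hence $t_j$ is admissible, and the domains keep the proportions in $W_i$ that they have in $V$, up to $o(1)$. At step $h-1$ we have $W_{h-1}\subseteq A$ and
\[
|W_h\setminus B|\le(2^{1-h}+o(1))|W_h|<c|W_h|.
\]
No undeleted edge leads from $W_{h-1}$ to $W_h\cap B$, so every vertex of $W_{h-1}$ fails at $h$. The exhaustive search gives up, and we return $(W_{h-1},W_h)$.

The first cluster $P=W_{h-1}\cup W_h$ has more than a third of its vertices in each of $\mathcal G_4$ and $\mathcal G_5$, so it is not $(1-\epsilon)$-pure. For any later set $Z$, at least a third of the pairs of $Z\times P$ have their ends in different domains. By (b), which holds with probability $1-o(1)$, and by \eqref{eq:par}, no ordering lets $(Z,P)$ pass the merge test. So $P$ appears unchanged in the output. \qed
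\end{proof}

\end{document}
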